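# Convex recovery from sparsified measurements: The exact density for Gaussian sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a structured vector $\beta^*\in\mathbb R^p$ from $n$ random linear measurements by minimizing a convex regularizer. For Gaussian measurements, Gordon's escape theorem gives the required sample size for every regularizer, with the exact constant. We determine how far the measurement matrix can be sparsified before this guarantee is lost. For matrices with i.i.d. symmetric entries, of which a fraction $\gamma$ are non-zero, our main result is that Gordon's bound holds for all sets, with its Gaussian constant, whenever $\gamma^2n/\log(ep/n)\to\infty$. We also prove that this condition is necessary: when it fails, some norm requires more measurements than in the Gaussian case, by a constant factor. Earlier universality laws for general regularizers require $n$ to be proportional to $p$, so the positive result appears to be new even for dense $\pm1$ matrices.

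## 1 Introduction

Sparse vectors, low-rank matrices and many other structured objects can be estimated from few linear observations by convex programming. When the measurement matrix is Gaussian, one geometric theorem governs all of these problems. Gordon's escape theorem [10] shows that recovery succeeds once the sample size $n$ exceeds the squared Gaussian width $w^2$ of the regularizer's descent cone [6]. This threshold is sharp [1].

Gaussian matrices are expensive to store and to apply, and experiments suggest that discrete and sparse matrices often have the same threshold [4, 9]. The most general explanation is the universality law of Oymak and Tropp [16], under which $w^2+o(p)$ measurements suffice for every convex cone. That law has two limitations. It is stated for entries with uniformly bounded moments, and hence for a constant fraction of non-zeros. Moreover, its error term swamps $w^2$ when the signal is highly structured, so that $n\ll p$.

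Other sharp results concern particular estimators [3, 13] or sets with $\ell_\infty$ constraints [12], again with $n$ proportional to $p$. Results for general sets in arbitrary dimension lose either a factor depending on the sub-Gaussian norm of the entries [14] or polylogarithmic factors [5]. It has therefore remained open how sparse a random matrix can be if it is to replace a Gaussian matrix in every convex recovery problem, at no cost in sample size.

This paper answers that question for matrices with i.i.d. symmetric entries. We show that the critical fraction of non-zeros is

$$\gamma\asymp\sqrt{\frac{\log(ep/n)}{n}}.$$

At any density of larger order, Gordon's bound holds for all sets with error $o(\sqrt n)$, so that $(1+\epsilon)w^2$ measurements suffice. At or below this order, we construct a norm for which they do not.

Our proofs use several known ideas. We separate large and small coordinates and apply a Lindeberg exchange [7] to the small ones, as in [16]. For the large coordinates, we build a dual vector from a few columns and exploit its independence from the remaining columns. This is the witness technique used for the Lasso with dense [19] and sparsified [15] designs. To remove the dependence on the ambient dimension, we combine Talagrand's majorizing measure theorem [17] with a comparison in the convex order. Our counterexample cancels one column using columns that overlap it, as do the tree vectors of Guruswami et al. [11].

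Section 2 formulates the problem and states the results. Sections 3 and 4 prove sufficiency and necessity, with technical lemmas deferred to the appendices.

**Notation:** Limits are taken along a sequence of triples $(n,p,\gamma)$ with $n\le p$ and $n\to\infty$, and "w.h.p." means with probability tending to one. We write $\ell:=\log(ep/n)$. Positive constants $c,C$ may change between lines, and may depend on the entry distribution and on parameters that have been fixed. The constant in $O(\epsilon\sqrt n)$ is always absolute. The symbols $g,g',h$ and $G$ denote independent standard Gaussian vectors and a standard Gaussian matrix.

## 2 Problem set-up and main result

### 2.1 Problem formulation

Fix a symmetric sub-Gaussian variable $\xi$ of variance one, such as a standard Gaussian or a random sign. For $\gamma\in(0,1]$, the measurement matrix $X\in\mathbb R^{n\times p}$ has entries

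$$X_{ij}=B_{ij}\,\xi_{ij}/\sqrt\gamma,\tag{1}$$

where the $B_{ij}$ are Bernoulli$(\gamma)$, the $\xi_{ij}$ are copies of $\xi$, and all are independent. We denote its columns by $X_j$.

We observe $Y=X\beta^*+W$, where $\|W\|_2\le\Delta$. Given a convex function $f$, we solve

$$\widehat\beta\in\arg\min\{f(\beta):\|Y-X\beta\|_2\le\Delta\}.\tag{2}$$

Let $T(f,\beta^*)$ be the set of unit vectors $x$ such that $f(\beta^*+sx)\le f(\beta^*)$ for some $s>0$. The *Gaussian width* of a set $T$ is $w(T):=\mathbb E\sup_{x\in T}\langle g,x\rangle$. For a subset $T$ of the unit sphere, Gordon's theorem states that

$$\mathbb P\Big[\inf_{x\in T}\|Gx\|_2\le\sqrt{n-1}-w(T)-s\Big]\le e^{-s^2/2}\qquad\text{for all }s>0.\tag{3}$$

Write $w=w(T(f,\beta^*))$. With Gaussian measurements and $\Delta=0$, recovery is exact w.h.p. if $n\ge(1+\epsilon)w^2$. It fails w.h.p. if $n\le(1-\epsilon)w^2$ [1]. Our goal is to find the densities at which the ensemble (1) always performs as well.

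### 2.2 Statement of main result

**Theorem 1.** *Suppose that*

$$\frac{\gamma^2n}{\log(ep/n)}\longrightarrow\infty.\tag{4}$$

*Then for every $\epsilon>0$, uniformly over subsets $T$ of the unit sphere of $\mathbb R^p$,*

$$\mathbb P\Big[\inf_{x\in T}\|Xx\|_2\ge(1-\epsilon)\sqrt n-w(T)\Big]\longrightarrow1.$$

*Consequently, if $n\ge(1+\epsilon)w^2$ with $w=w(T(f,\beta^*))$, then w.h.p. every solution of (2) satisfies*

$$\|\widehat\beta-\beta^*\|_2\le\frac{(2+o(1))\,\Delta}{\sqrt n-w}.$$

*In particular, recovery is exact when $\Delta=0$.*

The consequence is immediate, because $\widehat\beta-\beta^*$ is a non-negative multiple of an element of $T(f,\beta^*)$ and $\|X(\widehat\beta-\beta^*)\|_2\le2\Delta$. The next result shows that condition (4) cannot be weakened, whatever the law of $\xi$.

**Theorem 2.** *Suppose that $\liminf p/n>1$, that $\log p=o(n)$, and that (4) fails. Then along a subsequence there are a constant $c>0$, and deterministic norms $f$ and vectors $\beta^*$, with the following properties:*

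1. *$n\ge(1+c)\,w(T(f,\beta^*))^2$.*
2. *With probability at least $c$, the vector $\beta^*$ is not the unique solution of (2) with $\Delta=0$.*

On the same instances, a Gaussian matrix fails with exponentially small probability, by (3).

**Remarks:**

(a) When $p=O(n)$, the condition is that each column has $\omega(\sqrt n)$ non-zeros on average. When $\gamma$ is constant, it reduces to $\log p=o(n)$. For example, the nuclear norm at an $m\times m$ matrix of rank $r$ has $w^2\le6rm$ [6]. For fixed $r$, Theorem 1 gives recovery from $(6+\epsilon)rm$ measurements, each involving only $\omega(m^{3/2}\sqrt{\log m})$ of the $m^2$ entries.

(b) The quantity $\gamma^2n$ is the expected number of rows shared by two columns. The proof of Theorem 2 shows that, unless it dominates $\log(ep/n)$, the largest correlations between columns exceed their Gaussian counterparts. Particular regularizers may tolerate much sparser matrices, as the $\ell_1$-norm does up to constant factors [4].

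(c) Theorem 1 is necessarily one-sided, because a sparse matrix satisfying (4) can outperform a Gaussian one. Let $\xi$ be Gaussian and $p=4n$, and let $\gamma^2n\to\infty$ with $\gamma^2n=o(\log n)$. Take $f(\beta)=|\beta_1|+\sqrt p\max_{j\ge2}|\beta_j|$ and $\beta^*=-e_1$. The descent cone is $\{x:\sqrt p\max_{j\ge2}|x_j|\le x_1\}$. Testing with $x\propto(1,\operatorname{sign}(g)/\sqrt p)$ gives $w^2\ge(4/\pi-o(1))n$, so Gaussian measurements fail.

In contrast, w.h.p. some row has $|B_{i1}\xi_{i1}|\ge c\sqrt{\log n}$, while every row has $\sum_j|B_{ij}\xi_{ij}|\le2\gamma p$. A kernel vector in the cone then satisfies $c\sqrt{\log n}\,x_1\le2\gamma\sqrt p\,x_1$. It must be zero, so recovery succeeds.

## 3 Proof of Theorem 1

### 3.1 High-level overview of proof

Assume (4), and set $R:=1+(\log p)/\ell$. For large $n$ we have $\gamma\ge n^{-1/2}$. We also have

$$R\log p=o(\gamma^{3/2}n).\tag{5}$$

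Indeed, if $p\ge n^2$, then $R\log p\le6\ell=o(\gamma^2n)$. Otherwise $R\log p=O(\log^2n)$, while $\gamma^{3/2}n\ge n^{1/4}$.

Let $\Omega$ be the event that every column has at most $2\gamma n$ non-zeros and squared norm at most $2n$. Chernoff bounds and (5) give $\mathbb P[\Omega^c]\le2pe^{-c\gamma n}\to0$.

We split each vector at the level $\kappa\sqrt\gamma$, for a small constant $\kappa$. The large coordinates are few enough to enumerate. Let $\mathcal G_\kappa$ be the set of vectors in the unit ball that have entries in $p^{-2}\mathbb Z$ and at most $1/(\kappa^2\gamma)$ non-zeros. For fixed $\kappa$, equation (5) gives

$$\log|\mathcal G_\kappa|\le C\gamma^{-1}\log p=o(n\sqrt\gamma/R).\tag{6}$$

Call $y\in\mathbb R^n$ a *$K$-witness* if $\|y\|_2\le1$ and $\|y\|_\infty\le K/\sqrt{\gamma n}$. The first lemma shows that witnesses certify the length of $Xu$ for every $u\in\mathcal G_\kappa$.

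**Lemma 1 (Control of large coordinates).** *For every $\epsilon\in(0,1)$ there is $K\ge1$ such that, for every fixed $\kappa$, the following holds w.h.p. Each $u\in\mathcal G_\kappa$ has a $K$-witness $y$ with $\langle y,Xu\rangle\ge(\|u\|_2-\epsilon)\sqrt n$.*

The second shows that the small coordinates cannot cancel such a vector any better than Gordon's bound allows.

**Lemma 2 (Control of small coordinates).** *For every $\epsilon\in(0,1/10)$ there is $\kappa\in(0,1)$ with the following property. Fix $K\ge1$, and let $r,\rho\ge0$ satisfy $r^2+\rho^2=1$. Suppose that:*

- *$U\subset\mathbb R^p$ has $w(U)\le\sqrt n$, and each $b\in U$ satisfies $\rho\le\|b\|_2\le1$ and $\|b\|_\infty\le\kappa\sqrt\gamma$;*
- *$z\in\mathbb R^n$ has $\|z\|_2\le n^{4/5}$, and some $K$-witness $y^0$ satisfies $\langle y^0,z\rangle\ge(r-2\epsilon)\sqrt n$.*

*Then for large $n$, with probability at least $1-e^{-cn\sqrt\gamma}$,*

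$$\inf_{b\in U}\|Xb+z\|_2\ge\sqrt n-w(U)-O(\epsilon\sqrt n).$$

*Neither $c$ nor the threshold on $n$ depends on $U$, $z$ or $r$.*

These lemmas imply the theorem as follows. We may assume that $w(T)\le\sqrt n$. Choose $K$ by Lemma 1 and $\kappa$ by Lemma 2.

For $x\in T$, let $S=\{j:|x_j|>\kappa\sqrt\gamma\}$. Round the entries of $x_S$ toward zero to obtain $u(x)\in\mathcal G_\kappa$. For large $n$, this vector has support $S$ and satisfies $\|x_S\|_2\le\|u(x)\|_2+\epsilon$. On $\Omega$ we also have $\|X(x_S-u(x))\|_2\le2$.

Fix $u\in\mathcal G_\kappa$ with support $S$, and put

$$U_u=\{x_{S^c}:x\in T,\ u(x)=u\},\qquad z=Xu,\qquad r=\min\{1,\|u\|_2+\epsilon\}.$$

Jensen's inequality gives $w(U_u)\le w(T)$, and the elements of $U_u$ have norm at least $\sqrt{1-r^2}$. Conditioning on the columns in $S$ fixes $z$ without changing the law of $(Xb)_{b\in U_u}$. Hence the probability that $z$ meets the hypotheses of Lemma 2 while its conclusion fails is at most $e^{-cn\sqrt\gamma}$. By (6), w.h.p. this happens for no $u$.

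On $\Omega$, every $u\in\mathcal G_\kappa$ has $\|Xu\|_2\le\sqrt{2n}\,\|u\|_1\le Cn^{3/4}$, and Lemma 1 supplies the witnesses. Thus w.h.p. $\inf_{x\in T}\|Xx\|_2\ge\sqrt n-w(T)-O(\epsilon\sqrt n)$. Rescaling $\epsilon$ completes the proof. ∎

### 3.2 Proof of Lemma 1

Put $\eta=\epsilon^2/8$. We begin with an estimate for a single vector. Let $\|v\|_2\le1$ and $\|v\|_\infty\le\theta\sqrt\gamma$, where $\theta\ge1$. The independent variables $Z_i=(Xv)_i$ have $\mathbb EZ_i^2=\|v\|_2^2$ and $\mathbb EZ_i^4\le C\theta^2$. For a constant $K_1=K_1(\eta)$, truncation at $K_1\theta$ therefore lowers the second moment by at most $\eta/2$.

Given a fixed set $I$ of rows, define the *truncated image* $y$ of $v$ by $y_i=Z_i\mathbf 1\{i\in I,\ |Z_i|\le K_1\theta\}$. Then $\langle y,Xv\rangle=\|y\|_2^2$, and Bernstein's inequality gives

$$\mathbb P\big[\,\big|\|y\|_2^2-|I|\,\|v\|_2^2\big|>\eta n\big]\le2e^{-cn/\theta^2}.\tag{7}$$

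Now set $L=\sqrt{2R/\eta}$. Write $u=u'+u''$, where $u'$ contains the entries of magnitude greater than $L\sqrt\gamma$.

*The part $u'$.* This vector has at most $1/(L^2\gamma)$ non-zeros. The logarithm of the number of possible $u'$ is thus at most

$$C\frac{\log p}{L^2\gamma}\le C\frac\ell\gamma=o(\gamma n).$$

Let $y'$ be the truncated image of $u'$ on all rows, with $\theta=\gamma^{-1/2}$. By (7), w.h.p. we have $\big|\|y'\|_2^2-n\|u'\|_2^2\big|\le\eta n$ for all $u'$ simultaneously.

Let $I$ be the set of rows in which all columns indexed by the support of $u'$ vanish. Both $Xu'$ and $y'$ are zero on $I$. On $\Omega$, we have $|I|\ge n-2n/L^2\ge(1-\eta)n$.

*The part $u''$.* Condition on the columns in the support of $u'$, and assume the two bounds just obtained. Let $y''$ be the truncated image of $u''$ on $I$, with $\theta=\min\{L,\gamma^{-1/2}\}$. By (7),

$$\|y''\|_2^2\ge n(\|u''\|_2^2-2\eta)$$

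except with probability $2e^{-cn/R}$.

The cross term $\langle y',Xu''\rangle$ is a linear form in independent entries of $X$. Its coefficients have $\ell_2$-norm at most $\sqrt{2n}$ and $\ell_\infty$-norm at most $K_1L$. By the tail bound (19) in Appendix A, it is at least $-\eta n$ except with probability $2e^{-cn\sqrt\gamma/L}$. By (6), w.h.p. both estimates hold for every $u\in\mathcal G_\kappa$.

*The witness.* The vector $\widehat y=y'+y''$ now satisfies

$$\|\widehat y\|_2^2\ge n(\|u\|_2^2-3\eta),\qquad\langle\widehat y,Xu\rangle\ge\|\widehat y\|_2^2-\eta n,\qquad\|\widehat y\|_\infty\le K_1/\sqrt\gamma.$$

If $\|u\|_2\ge\epsilon$, then $\|\widehat y\|_2\ge(\|u\|_2-3\epsilon/8)\sqrt n\ge\epsilon\sqrt n/2$. Thus $\widehat y/\|\widehat y\|_2$ is the required witness, with $K=2K_1/\epsilon$. If $\|u\|_2<\epsilon$, the zero vector suffices. ∎

### 3.3 Proof of Lemma 2

We need three auxiliary results, proved in Appendices B–D. The first divides $U$ into $e^{O(n)}$ cells. A cell may have large width, but the Gaussian supremum over it is nearly deterministic.

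**Lemma 3 (Cells).** *For each $\eta\in(0,1)$ there is $Q$ such that the following holds for large $n$. Any bounded set $U$ with $w(U)\le\sqrt n$ is a union of at most $e^{Qn}$ sets $U_a$, whose diameters satisfy $D_a\le\eta$ and*

$$\sum_a\exp\Big(-\frac{x^2n}{2D_a^2}\Big)\le\exp\Big(-\frac{x^2n}{4\eta^2}\Big)\qquad\text{for all }x\ge2\eta.\tag{8}$$

The second compares $X^Ty$ with a Gaussian vector. Put $t=(\ell\gamma^2n)^{1/4}$, so that $t^2/\ell\to\infty$ and $t=o(\gamma\sqrt n)$. For $y\in\mathbb R^n$, let $\zeta(y)=X^Ty$, and let $\bar\zeta(y)$ be this vector with its entries clipped to $[-2t,2t]$. Define the *excess*

$$\mathcal E(y):=\sum_j\min\{\zeta_j(y)^2,\ \sqrt{\gamma n}\,|\zeta_j(y)|\}\,\mathbf 1\{|\zeta_j(y)|>t\}.$$

Splitting the coordinates at $|\zeta_j(y)|=\sqrt{\gamma n}$ and using Cauchy–Schwarz shows that, for every $v$,

$$\sum_j|v_j|\,(|\zeta_j(y)|-t)_+\le\|v\|_2\sqrt{\mathcal E(y)}+\|v\|_\infty\frac{\mathcal E(y)}{\sqrt{\gamma n}}.\tag{9}$$

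**Lemma 4 (Gaussian domination).** *Fix $K\ge1$ and $\epsilon>0$. Suppose that $\|y\|_2\le2$ and $\|y\|_\infty\le1/(\mu\sqrt n)$, where $\sqrt\gamma/K\le\mu\le1$. The following hold for large $n$, uniformly in $y$ and $\mu$.*

*(a) For every convex function $F$, we have $\mathbb EF(\bar\zeta(y))\le\mathbb EF((\|y\|_2+\epsilon)g)$.*

*(b) For $x>0$, we have $\mathbb P[\mathcal E(y)>xn]\le\exp(-\mu n(c_0x-o(1)))$, where $c_0>0$ depends only on the law of $\xi$.*

The third is a Lindeberg bound whose error does not involve $p$.

**Lemma 5 (Exchange).** *Let $\Psi(A)=\min_a\max_y\{\langle y,Ab_a\rangle+c_a\}$, where $a$ and $y$ range over finite sets and there are $N$ pairs $(a,y)$. Suppose that $\|b_a\|_2\le1$, $\|b_a\|_\infty\le\tau$ and $\|y\|_\infty\le\theta$. If $0<s\le\omega$ and $\omega\theta\tau\le\sqrt\gamma$, then*

$$\log\mathbb Ee^{-s\Psi(X)}\le\log\mathbb Ee^{-s\Psi(G)}+\frac{2s\log N}\omega+\frac{Cn(\omega\theta)^3\tau}{\sqrt\gamma},$$

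*where $C$ depends only on the law of $\xi$.*

**Step 1: Test vectors.** Choose an odd function $q$ with finitely many values, such that $|q(x)|\le|x|$ and $\mathbb E[h_1q(h_1)]\ge1-\epsilon$. Let $I=\{i:|y^0_i|>(\epsilon n)^{-1/2}\}$, so that $|I|\le\epsilon n$.

Consider the vectors $v$ that vanish on $I$ and for which every $\sqrt n\,v_i$ is a value of $q$. Let $\mathcal Y$ consist of the vectors $y=ry^0+\rho v$ for which

$$\|y\|_2\le1+\epsilon\qquad\text{and}\qquad\langle v,z\rangle\ge-\epsilon\sqrt n.$$

This set contains $ry^0$, and each of its elements satisfies

$$\langle y,z\rangle\ge(r^2-3\epsilon)\sqrt n.\tag{10}$$

Write $y=y^H+y^L$ for the parts of $y$ on and off $I$. The part $y^H$ is the same for all $y\in\mathcal Y$. There is $M=M(\epsilon)\ge1$ such that $|\mathcal Y|\le e^{Mn}$ and $\|y^L\|_\infty\le M/\sqrt n$.

Put $M'=M(M+2)/c_0$. Choose $\eta\le\epsilon/3$ small enough that $\eta\sqrt{M'}\le\epsilon/2$ and $\epsilon^2/(4\eta^2)\ge M+1$. Apply Lemma 3, pick a point $b_a$ in each cell, and write $w_a=w(U_a)\le\sqrt n$. We require $\kappa\le\epsilon/(4M')$, and will restrict $\kappa$ further in Step 3. None of these choices depends on $K$.

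**Step 2: Reduction to the points $b_a$.** Apply Lemma 4(b) with $\mu=\sqrt\gamma/K$ for $y^H$, and with $\mu=1/M$ for each $y^L$. Except with probability $e^{-cn\sqrt\gamma}+e^{-n}$, we obtain

$$\mathcal E(y^H)\le\epsilon^2n\qquad\text{and}\qquad\max_{y\in\mathcal Y}\mathcal E(y^L)\le M'n.\tag{11}$$

Next, the function $\phi_a(\zeta)=\sup_{b\in U_a}\langle\zeta,b_a-b\rangle$ is convex, positively homogeneous and $D_a$-Lipschitz, with Gaussian mean $w_a$. Lemma 4(a), applied with $\max\{K,M\}$ in place of $K$, and Gaussian concentration give

$$\mathbb E\exp\Big(\frac{s\,\phi_a(\bar\zeta(y))}{1+2\epsilon}\Big)\le\exp\Big(sw_a+\frac{s^2D_a^2}2\Big)\qquad(s>0,\ y\in\mathcal Y).$$

By a Chernoff bound, equation (8) and the choice of $\eta$, the following holds except with probability $e^{-n}$:

$$\phi_a(\bar\zeta(y))\le(1+2\epsilon)(w_a+\epsilon\sqrt n)\qquad\text{for all }a\text{ and all }y\in\mathcal Y.\tag{12}$$

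For $b\in U_a$, write

$$\langle y,Xb\rangle=\langle y^L,Xb_a\rangle+\langle\zeta(y^H),b_a\rangle-\langle\zeta(y),b_a-b\rangle.$$

We have $\|b_a-b\|_2\le\eta$ and $\|b_a-b\|_\infty\le2\kappa\sqrt\gamma$, and also

$$|\zeta_j(y)-\bar\zeta_j(y)|\le(|\zeta_j(y^H)|-t)_++(|\zeta_j(y^L)|-t)_+.$$

By (9) and (11), replacing $\zeta$ by $\bar\zeta$ in the last two terms therefore costs $O(\epsilon\sqrt n)$. Together with (12), this yields

$$\inf_{b\in U}\max_{y\in\mathcal Y}\langle y,Xb\rangle\ge\Phi-O(\epsilon\sqrt n),\tag{13}$$

where

$$\Phi:=\min_a\max_{y\in\mathcal Y}\big\{\langle y^L,Xb_a\rangle+\langle\bar\zeta(y^H),b_a\rangle-w_a\big\}.$$

**Step 3: Replacement by Gaussians.** Define

$$\Phi_G:=\min_a\max_{y\in\mathcal Y}\big\{\langle y^L,Gb_a\rangle+(\|y^H\|_2+\epsilon)\langle g',b_a\rangle-w_a\big\},$$

and set $s=\epsilon\sqrt n$. The vector $\bar\zeta(y^H)$ depends only on the rows in $I$, whereas the terms involving $y^L$ depend only on the other rows. Moreover, $e^{-s\Phi}$ is convex in $\bar\zeta(y^H)$. By Lemma 4(a), replacing this vector by $(\|y^H\|_2+\epsilon)g'$ can only increase $\mathbb Ee^{-s\Phi}$.

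Now condition on $g'$ and apply Lemma 5 with

$$\theta=M/\sqrt n,\qquad\tau=\kappa\sqrt\gamma,\qquad\omega=4(Q+M)\sqrt n/\epsilon.$$

For $\kappa$ small enough, its hypotheses hold and each error term is at most $\epsilon^2n/2$. Since $\Phi_G$ is a $2$-Lipschitz function of $(G,g')$, we obtain

$$\mathbb Ee^{-s\Phi}\le e^{\epsilon^2n}\,\mathbb Ee^{-s\Phi_G}\le\exp(3\epsilon^2n-s\,\mathbb E\Phi_G).$$

Markov's inequality then gives

$$\mathbb P[\Phi\le\mathbb E\Phi_G-4\epsilon\sqrt n]\le e^{-\epsilon^2n}.\tag{14}$$

**Step 4: The Gaussian value.** Apply the min–max theorem (20) conditionally on $g'$. It gives $\mathbb P[\Phi_G<x]\le2\,\mathbb P[\Phi'\le x]$ for all $x$, where

$$\Phi'=\min_a\max_{y\in\mathcal Y}\big\{\|b_a\|_2\langle h,y^L\rangle+\big\langle\|y^L\|_2\,g+(\|y^H\|_2+\epsilon)g',\,b_a\big\rangle-w_a\big\}.$$

To bound $\Phi'$ from below, take $v_i=q(h_i)/\sqrt n$ for $i\notin I$. The variables $\langle v,y^0\rangle$ and $\langle v,z\rangle$ are centered, with variances at most $1/n$ and $n^{3/5}$. By Chebyshev's inequality, w.h.p. the resulting $y$ lies in $\mathcal Y$ and satisfies $\langle h,y^L\rangle\ge(\rho-3\epsilon)\sqrt n$. The first term in $\Phi'$ is then at least $(\rho^2-3\epsilon)\sqrt n$.

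Given such an $h$, the vector in the second term is distributed as $\sigma g$ with $\sigma\le1+2\epsilon$. To control its contribution, observe that

$$\langle g,b_a\rangle+w_a\le\sup_{b\in U}\langle g,b\rangle+\big(w_a-\phi_a(-g)\big).$$

By Gaussian concentration and (8), the maximum over $a$ of the last bracket has expectation at most $3\eta\sqrt n$. Also, $\mathbb E\max_a\{\sigma\langle g,b_a\rangle+w_a\}$ is non-decreasing in $\sigma\ge0$, by Jensen's inequality. Therefore

$$\mathbb E\max_a\{\sigma\langle g,b_a\rangle+w_a\}\le(1+2\epsilon)w(U)+\epsilon\sqrt n.$$

This maximum is $2$-Lipschitz in $g$, so w.h.p. $\Phi'\ge\rho^2\sqrt n-w(U)-O(\epsilon\sqrt n)$. The same bound then holds w.h.p. for $\Phi_G$. By concentration, it also holds for $\mathbb E\Phi_G$.

Finally, combine this bound with (10), (13) and (14). With probability at least $1-e^{-cn\sqrt\gamma}$, every $b\in U$ satisfies

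$$(1+\epsilon)\|Xb+z\|_2\ge\max_{y\in\mathcal Y}\langle y,Xb+z\rangle\ge(r^2+\rho^2)\sqrt n-w(U)-O(\epsilon\sqrt n).$$

Since $r^2+\rho^2=1$, the lemma follows. ∎

## 4 Proof of Theorem 2

Write $d=\gamma n$ and $\lambda=\gamma^2n$. Pass to a subsequence on which $\lambda\le C\ell$. Since $\ell=o(n)$, we have $\gamma\to0$.

Suppose first that $d$ is bounded along a further subsequence. Then $X_1=0$ with probability bounded away from zero. In this case take $f=\|\cdot\|_1$ and $\beta^*=e_1$, for which $w^2=O(\log p)=o(n)$ [6].

From now on, assume that $d\to\infty$, so that $\|X_1\|_2^2=(1+o(1))n$ w.h.p. Partition $\{2,\dots,p\}$ into a set $J$ of size $\lfloor(p-n)/2\rfloor$ and a set $J'$ of size $p'$. Both $|J|$ and $p'-n$ are of order $p$. The ratio $\delta=n/p'$ is bounded away from one, and it tends to zero if $\ell\to\infty$.

We will shorten $X_1$ using a few columns of $J$, and then cancel the remainder using $J'$. The following lemma, proved in Appendix E, supplies columns that are more correlated with $X_1$ than Gaussian columns would be.

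**Lemma 6 (Correlated columns).** *Along a further subsequence, there are numbers $x>0$ and integers $k\to\infty$ such that*

$$k\le Cd^2,\qquad cn\le kx^2\le Cn,\qquad(1-\delta)x\ge(1+c)\sqrt{2\log(2ep/k)},\tag{15}$$

*and the following holds w.h.p. over $X_1$. There is a law $\mathbb Q$ on $\mathbb R^n$, with density at most $|J|/(2k)$ relative to the law of a column, such that $A\sim\mathbb Q$ satisfies*

$$\begin{gathered}\langle\mathbb EA,X_1\rangle\ge x\sqrt n,\qquad\|\mathbb EA\|_2\le Cx,\qquad\mathbb E\langle A,X_1\rangle^2\le Cx^2n,\\ \mathbb E\|A\|_2^2\le Cn,\qquad\mathbb E|\operatorname{supp}A|\le Cd.\end{gathered}\tag{16}$$

**Shortening the first column.** Using auxiliary randomness, accept each column of $J$ with probability $2k/|J|$ times its density under $\mathbb Q$. The number accepted is binomial with mean $2k$, so it is at least $k$ w.h.p. Given $X_1$ and this event, the first $k$ accepted columns are i.i.d. from $\mathbb Q$. Let $S$ be their index set, and put

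$$v=k^{-1/2}\sum_{j\in S}X_j,\qquad\chi=x\sqrt{k/n}\in[c,C].$$

By (16) and Chebyshev's inequality, $\langle v,X_1\rangle\ge(\chi-o(1))n$ w.h.p. Moreover, $\mathbb E\|v\|_2^2\le Cn+Ckx^2\le Cn$, and the expected support size of $v$ is at most $Cd^3$.

Fix a small $\rho>0$ and let $z=X_1-\rho v$. By Markov's inequality, for large $n$ we have with probability at least $1/2$ that

$$\|z\|_2^2\le n(1-2\rho\chi+C\rho^2)\qquad\text{and}\qquad|\operatorname{supp}z|\le Cd^3,\tag{17}$$

where $C$ does not depend on $\rho$.

**Cancelling the remainder.** The submatrix $X_{J'}$ is independent of $z$. Denote its rows by $a_i$. Let $\Pi_i$ be the projection onto the orthogonal complement of the rows other than $a_i$; its rank is at least $p'-n$. By (21),

$$\mathbb P\big[\|\Pi_ia_i\|_2^2<(1-\rho^2)(p'-n)\big]=O(d^{-4}).$$

Hence, on (17), w.h.p. this occurs for no $i\in\operatorname{supp}z$. On that event, the vector

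$$u=-\sum_{i\in\operatorname{supp}z}z_i\,\frac{\Pi_ia_i}{\|\Pi_ia_i\|_2^2}$$

satisfies $X_{J'}u=-z$.

Changing the sign of $a_i$ changes the sign of the $i$th summand only. It preserves both the event and the law of $X_{J'}$. The cross terms in $\|u\|_2^2$ therefore have conditional mean zero, and the conditional mean of $\|u\|_2^2$ is at most $\|z\|_2^2/((1-\rho^2)(p'-n))$. By Markov's inequality, with conditional probability at least $\rho^2$,

$$\|u\|_2^2\le R_0^2:=\frac{(1-2\alpha)n}{p'-n},\qquad\text{where }\alpha:=\rho\chi-C\rho^2.$$

Here $C$ again does not depend on $\rho$, and $\alpha\in(0,1/2)$ for small $\rho$.

**The norm.** Take $\beta^*=-e_1$ and

$$f(\beta)=|\beta_1|+\max\Big\{\frac{\|\beta_J\|_1}{\rho\sqrt k},\ \frac{\sqrt k\,\|\beta_J\|_\infty}\rho,\ \frac{\|\beta_{J'}\|_2}{R_0}\Big\}.$$

Regard $u$ as a vector in $\mathbb R^p$ supported on $J'$. On the events above, $\beta=-\rho k^{-1/2}\mathbf 1_S+u$ satisfies $X\beta=X\beta^*$ and $f(\beta)=1=f(\beta^*)$. Recovery therefore fails with probability at least $\rho^2/3$.

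It remains to bound the width. For $b\in T(f,\beta^*)$, the maximum in the definition of $f(b)$ is at most $b_1\le1$. Thus $b_J$ lies in the convex hull of at most $(2ep/k)^k$ vectors of norm $\rho$, and $\|b_{J'}\|_2^2\le R_0^2/(1+R_0^2)$. Note also that

$$\frac{p'R_0^2}{1+R_0^2}=n\,\frac{1-2\alpha}{1-2\alpha\delta}\le n\big(1-\alpha(1-\delta)\big)^2.$$

Using (15), we conclude that

$$\begin{aligned}w(T(f,\beta^*))&\le1+\rho\sqrt{2k\log(2ep/k)}+\sqrt n\,\big(1-\alpha(1-\delta)\big)\\&\le1+\sqrt n\Big[1-(1-\delta)\Big(\frac{c\rho\chi}{1+c}-C\rho^2\Big)\Big].\end{aligned}$$

For a sufficiently small constant $\rho$, the square bracket is bounded away from one. ∎

## 5 Discussion

We have identified the density at which an i.i.d. sparsified matrix can replace a Gaussian matrix in all convex recovery problems. For $\liminf p/n>1$ and $\log p=o(n)$, the Gaussian sample size always suffices if and only if the expected overlap $\gamma^2n$ of two columns dominates $\log(ep/n)$.

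Several questions remain. Our analysis is asymptotic and gives no useful rate for the $o(\sqrt n)$ error. It uses symmetry and light tails of the non-zero entries, and it does not cover designed sparsity patterns. Finally, Remark (c) shows that condition (4) does not force recovery to fail below the Gaussian threshold. We have not determined the density at which it does.

## Appendix A Standard concentration and comparison results

**Linear forms.** Let $Z=\sum c_{ij}X_{ij}$, where the coefficients have $\ell_2$-norm at most $\sigma$ and $\ell_\infty$-norm at most $\theta$. Since $\mathbb Ee^{sX_{ij}}=1+\gamma(\mathbb E\cosh(s\xi/\sqrt\gamma)-1)$, we have

$$\mathbb Ee^{sZ}\le\exp\Big(\frac{s^2\sigma^2}2\Big(1+\frac{Cs^2\theta^2}\gamma\Big)\Big)\qquad\text{for }|s|\le\sqrt\gamma/\theta.\tag{18}$$

Consequently,

$$\mathbb P[|Z|>x]\le2\exp\big(-c\min\{x^2/\sigma^2,\ x\sqrt\gamma/\theta\}\big).\tag{19}$$

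**Gaussian concentration.** If $\phi$ is $D$-Lipschitz, then $\mathbb Ee^{s(\phi(g)-\mathbb E\phi(g))}\le e^{s^2D^2/2}$ for all real $s$.

**Gaussian min–max theorem [10, 18].** For finitely many vectors $b_a$ and $y$, constants $c_a$, and any real $x$,

$$\begin{aligned}&\mathbb P\big[\min_a\max_y\{\langle y,Gb_a\rangle+c_a\}<x\big]\\&\qquad\le2\,\mathbb P\big[\min_a\max_y\{\|b_a\|_2\langle h,y\rangle+\|y\|_2\langle g,b_a\rangle+c_a\}\le x\big].\end{aligned}\tag{20}$$

**Normal approximation [8].** Let $Z_i$ be independent and centered, with total variance $\sigma^2>0$. For every $1$-Lipschitz $\phi$,

$$\Big|\mathbb E\phi\Big(\sum_iZ_i\Big)-\mathbb E\phi(\sigma g_1)\Big|\le C\sigma^{-2}\sum_i\mathbb E|Z_i|^3.$$

**Quadratic forms [2, Lemma B.26].** Let $a$ have i.i.d. centered entries of variance one, and let $\Pi$ be a fixed orthogonal projection of rank $m$. Then

$$\mathbb E\big|\|\Pi a\|_2^2-m\big|^8\le C\big((m\,\mathbb Ea_1^4)^4+m\,\mathbb Ea_1^{16}\big).\tag{21}$$

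For the ensemble (1), the right side is at most $Cm^8((\gamma m)^{-4}+(\gamma m)^{-7})$.

## Appendix B Proof of Lemma 3

The majorizing measure theorem [17, Theorem 2.4.1] provides partitions $\mathcal A_s$ of $U$ with $|\mathcal A_s|\le2^{2^s}$, such that

$$\sum_{s\ge0}2^{s/2}\operatorname{diam}A_s(b)\le Cw(U)\le C\sqrt n\qquad\text{for every }b\in U.$$

Here $A_s(b)$ is the member of $\mathcal A_s$ that contains $b$.

Choose $s_0$ with $n\le2^{s_0}<2n$, and let $m=\lceil C/\eta\rceil$. For $s_0\le s<s_0+m$, retain each member of $\mathcal A_s$ whose diameter $D$ satisfies $2^{s/2}D\le\eta\sqrt n$. By the pigeonhole principle, the retained sets cover $U$. They have diameter at most $\eta$, and their number is at most $m2^{2^{s_0+m}}\le e^{Qn}$. Moreover, for large $n$,

$$\sum_ae^{-\eta^2n/D_a^2}\le\sum_{s\ge s_0}(2/e)^{2^s}\le1.$$

For $x\ge2\eta$, we have $x^2/(2D_a^2)\ge\eta^2/D_a^2+x^2/(4\eta^2)$, which gives (8). ∎

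## Appendix C Proof of Lemma 4

The coordinates of $\zeta(y)$ are independent copies of a symmetric variable $\zeta$ with variance $\sigma^2=\|y\|_2^2$. We may assume that $\sigma>0$.

**(a)** By independence, it suffices to compare one coordinate at a time. The even part of a convex function on $\mathbb R$ is a constant plus a non-negative mixture of the functions $(|\cdot|-x)_+$, for $x\ge0$. By symmetry, it therefore suffices to prove that

$$\mathbb E(|\bar\zeta|-x)_+\le\mathbb E((\sigma+\epsilon)|g_1|-x)_+\qquad\text{for all }x\ge0.\tag{22}$$

Put $\sigma_1=\sigma+\epsilon/2$. For $x\le2t$, apply (18) with $s=x/\sigma_1^2$ and $\theta=K/\sqrt{\gamma n}$. Since $s\theta/\sqrt\gamma=o(1)$, we obtain $\mathbb P[|\zeta|>x]\le2e^{-x^2/(2\sigma_1^2)}$ for large $n$.

There is $x_0=x_0(\epsilon)$ beyond which this bound is at most $\mathbb P[(\sigma+\epsilon)|g_1|>x]$. Since $|\bar\zeta|\le2t$, integrating the tails proves (22) for $x\ge x_0$.

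For $x<x_0$, normal approximation gives

$$\mathbb E(|\bar\zeta|-x)_+\le\mathbb E(\sigma|g_1|-x)_++C\|y\|_\infty/\sqrt\gamma,$$

and the last term is $o(1)$. Increasing $\sigma$ to $\sigma+\epsilon$ raises the Gaussian expectation by at least the positive constant $\mathbb E(\epsilon|g_1|-x_0)_+$. This proves (22).

**(b)** Put $\Lambda=\mu\sqrt{\gamma n}$ and $m(x)=\min\{x^2,\Lambda x\}$. For large $n$ we have $\Lambda\ge t\ge1$. By (19), $\mathbb P[|\zeta|>x]\le2e^{-cm(x)}$. Hence $\mathbb E\zeta^6\le C$, and $\mathbb Ee^{3c_0m(|\zeta|)}\le C$ for a small constant $c_0$.

A summand $V$ of $\mathcal E(y)$ satisfies $V\le\zeta^2\mathbf 1\{|\zeta|>t\}$ and $\mu V\le m(|\zeta|)$. By Hölder's inequality,

$$\mathbb Ee^{c_0\mu V}-1\le c_0\mu\,\mathbb E\big[\zeta^2e^{c_0m(|\zeta|)}\mathbf 1\{|\zeta|>t\}\big]\le C\mu e^{-ct^2/3}.$$

Since $t^2/\ell\to\infty$, we have $pe^{-ct^2/3}=o(n)$. Therefore $\mathbb Ee^{c_0\mu\mathcal E(y)}\le e^{o(\mu n)}$, and Markov's inequality gives the claim. ∎

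## Appendix D Proof of Lemma 5

Define

$$Z_a=\sum_ye^{\omega(\langle y,Ab_a\rangle+c_a)},\qquad Z=\sum_aZ_a^{-1},\qquad F(A)=Z^{s/\omega}.$$

Then $|\log F(A)+s\Psi(A)|\le(s/\omega)\log N$. It remains to compare $\mathbb EF(X)$ with $\mathbb EF(G)$.

Regard $F$ as a function of a single entry $x=A_{ij}$, and put $q_a=\omega\theta|b_{a,j}|\le\sqrt\gamma$. For $k\le3$, the $k$th derivative of $Z_a$ has magnitude at most $q_a^kZ_a$. That of $Z_a^{-1}$ therefore has magnitude at most $Cq_a^kZ_a^{-1}$. Since $s/\omega\le1$, the chain rule and Hölder's inequality for the probability weights $Z_a^{-1}/Z$ give

$$|F'''|\le CH_j,\qquad\text{where }H_j:=Z^{s/\omega-1}\sum_aq_a^3Z_a^{-1}.$$

Moving the entry from $0$ to $x$ changes each $Z_a$ by a factor of at most $e^{\sqrt\gamma|x|}$. It thus changes $H_j$ by a factor of at most $e^{2\sqrt\gamma|x|}$.

The variables $X_{ij}$ and $G_{ij}$ have the same first two moments, and both satisfy $\mathbb E[|x|^3e^{2\sqrt\gamma|x|}]\le C/\sqrt\gamma$. With the other entries held fixed, Taylor expansion at zero gives

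$$|\mathbb EF(X_{ij})-\mathbb EF(G_{ij})|\le C\gamma^{-1/2}H_j(0).$$

Under either law, $|x|\le2$ with probability at least $3/4$. Hence $H_j(0)\le C\,\mathbb EH_j(x)$.

Now let $A^\alpha$ take each entry independently from $X$ with probability $\alpha$, and from $G$ otherwise. The function $\varphi(\alpha)=\mathbb EF(A^\alpha)$ is a polynomial, whose derivative is the sum of the expected single-entry differences. Using $\sum_j|b_{a,j}|^3\le\tau$, we obtain

$$|\varphi'(\alpha)|\le\frac C{\sqrt\gamma}\sum_{i,j}\mathbb EH_j(A^\alpha)\le\frac{Cn(\omega\theta)^3\tau}{\sqrt\gamma}\,\varphi(\alpha).$$

Integrating $\varphi'/\varphi$ over $[0,1]$ completes the proof. ∎

## Appendix E Proof of Lemma 6

Pass to a subsequence on which $\lambda/\ell\to\nu\in[0,\infty)$, and on which $\ell$ is either bounded or tends to infinity. Write $u_i=\sqrt\gamma X_{i1}$. For a generic column $A$, write $v_i=\sqrt\gamma A_i$.

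### E.1 The case $\ell\to\infty$ and $\nu>0$

Let $[y]=y\mathbf 1\{|y|\le M\}$, and let $\xi'$ be an independent copy of $\xi$. Define

$$\psi(s)=\mathbb E\cosh(s[\xi][\xi'])-1\ \ge\ \frac{ms^2}2+\frac{m^2s^4}{24},\qquad\text{where }m=(\mathbb E[\xi]^2)^2.$$

Here $\mathbb E[\xi]^2$ is the second moment of the truncated variable, so $m\to1$ as $M\to\infty$.

For $a_0=\sqrt{2/\nu}$, we have the strict inequality $\sup_s\{sa_0-s^2/2-s^4/24\}<a_0^2/2=1/\nu$. By continuity, we can fix $M$ and $a_1>a_0$ such that $\sup_s\{sa_1-\psi(s)\}<1/\nu$. Choose $s>0$ with $\psi'(s)=a_1$.

Given $X_1$, let $V=\sum_i[u_i][v_i]$, and let $\Gamma$ be its log moment generating function. Since $\gamma\to0$ and $d\to\infty$, the law of large numbers shows that w.h.p.

$$\Gamma(s)=\lambda(\psi(s)+o(1)),\qquad\Gamma'(s)=\lambda(a_1+o(1)),\qquad\Gamma''(s)=O(\lambda).$$

Let $\mathbb Q_0$ have density $e^{sV-\Gamma(s)}$ relative to the law of a column. Its coordinates are independent, and each has density at most $e^{sM^2}$ relative to the original law. Hence $\mathbb EA_i^2\le C$ and $\mathbb Q_0[A_i\ne0]\le C\gamma$. The mean $\mathbb EA_i$ is $O(\sqrt\gamma)$ on the support of $X_1$ and zero elsewhere, so $\|\mathbb EA\|_2\le C\sqrt\lambda$. The parts removed by truncation remain symmetric, which gives

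$$\langle\mathbb EA,X_1\rangle=\Gamma'(s)/\gamma=(a_1+o(1))\sqrt{\lambda n}.$$

By Chebyshev's inequality, the event $sV-\Gamma(s)\le(1-c)\ell$ has $\mathbb Q_0$-probability $1-o(1)$, for some $c>0$. Let $\mathbb Q$ be $\mathbb Q_0$ conditioned on this event. Because the covariance of $\mathbb Q_0$ is at most $CI$, conditioning moves the mean by $o(1)$ in Euclidean norm. It increases expectations of non-negative functions by a factor of at most $1+o(1)$.

Take $x=a_2\sqrt\lambda$ for a fixed $a_2\in(a_0,a_1)$, and take $k=\lceil n/x^2\rceil$. Then (16) holds. We have $x^2\ge(2+c)\ell$ and $x^2=O(\ell)=o(n)$, so $k\to\infty$ and $k\le n\le d^2$. Since $\delta\to0$ and $\log(2ep/k)=(1+o(1))\ell$, the conditions (15) hold. Finally, the density is at most $2e^{(1-c)\ell}\le|J|/(2k)$.

### E.2 The case where $\nu=0$ or $\ell$ is bounded

Let $D$ be a large constant, to be chosen; the constants $c,C$ below do not depend on it. Put

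$$r=\lceil D\sqrt{\lambda\ell}\,\rceil,\qquad x=\frac r{4\sqrt\lambda}.$$

Then $r=o(d)$, $x^2=o(n)$ and $x^2\ge D^2\ell/16$.

Fix $M$ with $\mathbb P[1/2\le|\xi|\le M]>0$. The set $I=\{i:1/2\le|u_i|\le M\}$ has size of order $d$ w.h.p. Let $\mathbb Q$ be the law of a column conditioned on the following event: exactly $r$ indices $i\in I$ have $|v_i|\ge1/2$, and at each of them $v_i$ has the sign of $u_i$. This event has probability at least

$$\pi:=(c\lambda/r)^re^{-C\lambda}.$$

Under $\mathbb Q$, the $r$ indices form a uniformly random subset of $I$. Given this subset, the coordinates are independent, and those outside it are symmetric with bounded variance. Therefore

$$\langle\mathbb EA,X_1\rangle\ge\frac r{4\gamma},\qquad\|\mathbb EA\|_2^2\le\frac{Cr^2}\lambda,\qquad\mathbb E\langle A,X_1\rangle^2\le C\Big(\frac{r^2}{\gamma^2}+n\Big).$$

Similarly, $\mathbb E\|A\|_2^2\le C(n+r/\gamma)$ and $\mathbb E|\operatorname{supp}A|\le r+Cd$. These bounds give (16).

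We claim that, for large $n$,

$$(p/n)\,\pi x^2\ge e^{-CD\log D}.\tag{23}$$

If $r=1$, then $\lambda\le1$ and $\pi x^2\ge c$, as required. If $r\ge2$, then $r\le2D\sqrt{\lambda\ell}$. With $\theta=\sqrt{\lambda/\ell}$, this gives

$$\log(1/\pi)\le\ell\,\big(C\theta^2+2D\theta\log(CD/\theta)\big).$$

The right side is $o(\ell)$ if $\nu=0$, and at most $CD\log D$ if $\ell$ is bounded. Since $p/n=e^{\ell-1}$ and $x\ge1$, the claim follows.

Set $k=\lceil c_1n/x^2\rceil$, where $c_1=c\,e^{-CD\log D}$. Then $k\to\infty$ and $k\le C\lambda n=Cd^2$. By (23), the density of $\mathbb Q$ is at most $1/\pi\le|J|/(2k)$. Finally,

$$\log(2ep/k)\le\ell+\log(2x^2)+CD\log D.$$

Since $x^2\ge D^2\ell/16$, the right side is an arbitrarily small fraction of $x^2$ once $D$ is large. Fixing such a $D$ gives (15). ∎

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

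[2] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition, 2010.

[3] M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Annals of Applied Probability*, 25, 2015.

[4] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. arXiv:0804.4666, 2008.

[5] J. Bourgain, S. Dirksen and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geometric and Functional Analysis*, 25, 2015.

[6] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 2012.

[7] S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2006.

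[8] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[9] D. L. Donoho and J. Tanner. Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. *Philosophical Transactions of the Royal Society A*, 367, 2009.

[10] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer, 1988.

[11] V. Guruswami, P. Manohar and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578, 2021.

[12] Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. *Annals of Statistics*, 51, 2023.

[13] S. B. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*, 57, 2011.

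[14] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

[15] D. Omidiran and M. J. Wainwright. High-dimensional subset recovery in noise: Sparsified measurements without loss of statistical efficiency. arXiv:0805.3005, 2008.

[16] S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7, 2018.

[17] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[18] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.

[19] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55, 2009.
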